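# Solvability of the Gaussian Complementarity Problem over an Arbitrary Closed Convex Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

The complementarity problem over a closed convex cone $K$ is studied for the mapping $x\mapsto(\lambda I+G)x+q$, where $\lambda\ge0$ and the entries of $G$ and $q$ are independent standard normal variables. Let $\delta$ be the mean squared norm, and $\sigma$ the norm of the mean, of the projection of a standard Gaussian vector onto $K$. For every such cone and $\lambda\le(1-\varepsilon)\sqrt\delta$, the problem is shown to be solvable with probability at most $C\exp(-c\varepsilon^4\sigma^2)$, with absolute constants. The order $\sigma^2$ is exact for orthogonal sums of an acute and an obtuse cone, in particular for all self-dual cones. For every cone and $\lambda\ge\sqrt\delta+t$, $t>0$, the problem has exactly one solution with probability at least $1-6e^{-t^2/2}$. Hence $\sqrt\delta$ is a sharp threshold for solvability whenever $\sigma\to\infty$.

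## 0. Notation

Throughout, $K$ is a closed convex cone in $\mathbf R^n$ and $K^*=\{y:\langle y,x\rangle\ge0,\ \forall x\in K\}$. We call $K$ *acute* if $K\subset K^*$ and *obtuse* if $K^*\subset K$. The metric projection onto a closed convex set $X$ is $\Pi_X$, and $\Pi=\Pi_K$. By Moreau's decomposition, $z\mapsto(\Pi z,\Pi z-z)$ is a bijection from $\mathbf R^n$ onto the set of orthogonal pairs in $K\times K^*$.

The letter $g$ denotes a standard Gaussian vector, $\gamma$ its law, and $\chi_k$ its norm in dimension $k$. The letters $c,C$ denote positive absolute constants whose values may change. We use the following standard facts [4]. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\Pr\{f(g)\ge\mathbf Ef(g)+t\}\le e^{-t^2/2}$ for $t\ge0$. Also, $\Pr\{|\chi_k^2-k|\ge t\}\le2e^{-t^2/8k}$ for $0\le t\le k$.

## 1. Introduction

For a point-to-set mapping $F$ from $K$ into $\mathbf R^n$, the *generalized complementarity problem* $GCP(F,K)$ of Saigal [13] asks for $x$ and $y$ with

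$$x\in K,\qquad y\in F(x)\cap K^*,\qquad\langle x,y\rangle=0.$$

Many existence results for this problem come from the basic theorem of complementarity, due to Eaves [6] and extended by Kojima [10] and Yao [16]. In [16, Section 4], Yao used that theorem to find conditions which a nonsolvable problem must satisfy. For $F(x)=Mx+q$, his condition says that $M$ has a nonpositive eigenvalue relative to $K$, in the sense later studied by Seeger [15]. This leaves two questions. How common is nonsolvability on a given cone? And how far is the necessary condition from being sufficient?

We consider these questions for the *Gaussian problem*

$$F(x)=Mx+q,\qquad M=\lambda I+G,\qquad\lambda\ge0,$$

where the entries of $G$ and $q$ are independent standard normal variables. Let $N$ be the number of solutions and put $p(K,\lambda)=\Pr\{N\ge1\}$. The answers involve the quantities

$$\delta=\mathbf E\|\Pi g\|^2,\qquad s=\mathbf E\,\Pi g,\qquad\sigma=\|s\|\le\sqrt\delta .$$

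The number $\delta$ is the *statistical dimension*. Amelunxen, Lotz, McCoy and Tropp [3] showed that it locates phase transitions in random convex programs. The vector $s$ appears in variance bounds of Goldstein, Nourdin and Peccati [9]. The Gaussian problem is not a convex one, however. The mapping $F$ is monotone with high probability only when $\lambda\ge(\sqrt2-o(1))\sqrt n$, which is well above the transition found here.

For the nonnegative orthant, expected counts for random complementarity problems were obtained from symmetry by Megiddo [11], among others. For a related ecological model, Bunin [5] derived by a nonrigorous method a stability transition that corresponds to $\lambda=\sqrt{n/2}$. Rigorous analyses of such models, for example [2], work with positive definite matrices. Fyodorov and Khoruzhenko [8] counted equilibria of random nongradient systems in expectation. An expected count cannot by itself detect our transition, because $\mathbf EN=1$ for every polyhedral cone and every $\lambda$.

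The main result, proved in Section 2, is that for every closed convex cone,

$$p(K,\lambda)\le C\exp(-c\,\varepsilon^4\sigma^2)\qquad\text{if }0\le\lambda\le(1-\varepsilon)\sqrt\delta,\quad 0<\varepsilon\le1 .$$

The dimension $n$ does not appear in this bound. In Section 3 we prove that $p(K,\lambda)\ge\exp(-15\sigma^2)$ when $K$ is an orthogonal sum of an acute and an obtuse cone. In Section 4 we use the basic theorem of complementarity to treat $\lambda>\sqrt\delta$ for every cone. It follows that, when $\sigma\to\infty$ and $\lambda/\sqrt\delta$ stays away from 1, Yao's necessary condition is also sufficient with probability tending to one.

## 2. The Main Result

We first show that $\sigma$ measures, within a factor of two, how far $K$ is from being a subspace.

**Lemma 2.1.**

(i) *Every subspace $V$ satisfies $\mathbf E\|\Pi g-\Pi_Vg\|^2\ge\sigma^2$, and some subspace $V$ satisfies $\mathbf E\|\Pi g-\Pi_Vg\|^2\le4\sigma^2$.*

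(ii) $\mathbf E\|\Pi g+\Pi(-g)\|^2\le8\sigma^2$.

(iii) *If $K$ is acute, then $\delta\le4\sigma^2$.*

**Proof.** Expand $\Pi g=\sum_{j\ge0}f_j(g)$ in Hermite components of degree $j$, and put $a_j=\mathbf E\|f_j(g)\|^2$. Then $a_0=\sigma^2$, $\sum a_j=\delta$, and $f_1(g)=\Lambda g$ with $\Lambda=\mathbf E\,\Pi'(g)$.

The mapping $\Pi$ is 1-Lipschitz and is the gradient of the convex function $\|\Pi z\|^2/2$. So almost everywhere $\Pi'$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives

$$\sum_j ja_j=\mathbf E\operatorname{tr}\big(\Pi'(g)^2\big)\le\operatorname{tr}\Lambda=\mathbf E\langle g,\Pi g\rangle=\delta=\sum_ja_j .$$

Hence $\sum_{j\ge2}a_j\le a_0$. Since $\operatorname{tr}\Lambda^2=a_1$, we get

$$\mathbf E\|\Pi g-\Lambda g\|^2=\delta-a_1=\operatorname{tr}(\Lambda-\Lambda^2)\le2\sigma^2 .$$

Let $V$ be spanned by the eigenvectors of $\Lambda$ with eigenvalue greater than $1/2$. Then $\operatorname{tr}(\Lambda-\Pi_V)^2\le\operatorname{tr}(\Lambda-\Lambda^2)\le2\sigma^2$. Orthogonality of the Hermite components now gives the upper bound in (i). The lower bound holds because $\Pi g-\Pi_Vg$ has mean $s$.

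The left side of (ii) equals $4\sum_{j\text{ even}}a_j\le8\sigma^2$. If $K$ is acute, it is also at least $2\delta$, which gives (iii). $\square$

For $x,w\in\mathbf R^n$, put

$$u=\frac{x}{\|x\|},\qquad y=\frac{w}{\sqrt{1+\|x\|^2}},\qquad \xi=\frac{(x,1)}{\sqrt{1+\|x\|^2}}\in\mathbf R^{n+1},$$

with the convention $0/\|0\|=0$. When $x$ is a solution, we always take $w=Mx+q$.

Let $\Gamma=[\,G\ \ q\,]$, and let $J:\mathbf R^{n+1}\to\mathbf R^n$ delete the last coordinate. The equation $Mx+q=w$ reads

$$\Gamma\xi=y-\lambda J\xi. \tag{1}$$

For fixed $(x,w)$, write $\Pr_{x,w}$ and $\mathbf E_{x,w}$ for probability and expectation conditional on (1). Under this law, the restriction of $\Gamma$ to $\xi^\perp$ is still a standard Gaussian matrix.

Suppose that $K$ is polyhedral and that $(x,w)$ is an orthogonal pair in $K\times K^*$. Let $L$ be the span of the face having $x$ in its relative interior. Define

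$$\Delta=\det(\Pi_LM|_L),\qquad Q_{x,w}(\mathcal E)=\frac{\mathbf E_{x,w}\big(|\Delta|\,1_{\mathcal E}\big)}{\mathbf E_{x,w}|\Delta|},$$

where $\Delta=1$ if $L=\{0\}$. The next lemma shows that $Q_{x,w}$ is the law of the data as seen from a solution.

**Lemma 2.2.** *Let $K$ be polyhedral.*

(i) *For every nonnegative Borel function $f$,*

$$\mathbf E\sum_{\text{solutions}}f(u,y)=\mathbf E\,f\big(\Pi g/\|\Pi g\|,\ \Pi g-g\big).$$

*In particular, $\mathbf EN=1$.*

(ii) *For every event $\mathcal E$ and every Borel set $\mathcal T$ of orthogonal pairs in $K\times K^*$,*

$$\Pr\{\mathcal E\text{ occurs and some solution has }(x,w)\in\mathcal T\}\le\sup_{(x,w)\in\mathcal T}Q_{x,w}(\mathcal E).$$

**Proof.** Let $A$ be a face, $L$ its span, and $A'=K^*\cap L^\perp$. A point $x\in\operatorname{ri}A$ is a solution if and only if $Mx+q\in A'$. Almost surely $\Delta\neq0$, and then the only candidate is

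$$x=-(\Pi_LM|_L)^{-1}\Pi_Lq. \tag{2}$$

The law of (2) is invariant under the orthogonal group of $L$. Given $\Pi_L\Gamma$, the vector $y=\Pi_{L^\perp}\Gamma\xi$ is standard Gaussian in $L^\perp$. So $(u,y)$ has the law of $(\Pi_Lg/\|\Pi_Lg\|,-\Pi_{L^\perp}g)$. The sets $\operatorname{ri}A-A'$ partition $\mathbf R^n$, and $\Pi=\Pi_L$ on $\operatorname{ri}A-A'$. Summing over the faces gives (i).

For fixed $G$, the linear mapping $(x,w)\mapsto q=w-Mx$ from $L\times L^\perp$ to $\mathbf R^n$ has Jacobian $|\Delta|$. Let $\phi$ be the standard Gaussian density. The expectation of $1_{\mathcal E}$ times the number of solutions with $(x,w)\in\mathcal T$ is therefore

$$\sum_A\int_{\mathcal T\cap(\operatorname{ri}A\times A')}\mathbf E\big[1_{\mathcal E}(G,w-Mx)\,|\Delta|\,\phi(w-Mx)\big]\,dx\,dw .$$

Weighting the law of $G$ by $\phi(w-Mx)$ and normalizing produces $\Pr_{x,w}$. So the integrand equals $Q_{x,w}(\mathcal E)\,\mathbf E[|\Delta|\phi(w-Mx)]$. Without the factor $Q_{x,w}(\mathcal E)$, the sum is at most $\mathbf EN=1$. This proves (ii). $\square$

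The weight $|\Delta|$ can be removed with no loss depending on the dimension, provided that only one row or one column is examined at a time.

**Lemma 2.3.** *Suppose that, under $\Pr_{x,w}$, we have $\Gamma=\Gamma_0+aZ^T$ or $\Gamma=\Gamma_0+Za^T$. Suppose that $\Gamma_0$ and the vector $a$ are measurable with respect to a sigma-field $\mathcal G$, and that the vector $Z$ is Gaussian given $\mathcal G$. If $\Pr_{x,w}(\mathcal E\mid\mathcal G)\le\beta$ almost surely, then $Q_{x,w}(\mathcal E)\le2\sqrt\beta$.*

**Proof.** Given $\mathcal G$, the determinant $\Delta$ is an affine function of $Z$, so it is normally distributed. A normal variable $Y$ satisfies $\mathbf EY^2\le(1+\pi/2)(\mathbf E|Y|)^2$. By the Cauchy–Schwarz inequality,

$$\mathbf E_{x,w}(|\Delta|1_{\mathcal E}\mid\mathcal G)\le2\sqrt\beta\;\mathbf E_{x,w}(|\Delta|\mid\mathcal G).$$

Now take expectations. $\square$

To reach nonpolyhedral cones, let $K_j$ be generated by the first $j$ terms of a dense sequence in $K$. Then $\Pi_{K_j}\to\Pi$ uniformly on bounded sets. The corresponding parameters satisfy $\delta_j\le\delta$, $\delta_j\to\delta$ and $\sigma_j\to\sigma$.

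**Lemma 2.4.**

(i) *Let $\Psi$ be a locally Lipschitz mapping from a smooth $n$-dimensional manifold into $\mathbf R^n$. Almost every $b\in\mathbf R^n$ has the following property. If $\Psi(z)=b$, and continuous mappings $\Psi_j$ converge to $\Psi$ uniformly near $z$, then each neighborhood of $z$ meets $\Psi_j^{-1}(b)$ for all large $j$.*

(ii) *For every closed convex cone, $\mathbf EN\le1$ and $p(K,\lambda)\le\liminf_jp(K_j,\lambda)$.*

**Proof.** By Rademacher's theorem and the area formula, the set where $\Psi$ fails to have an invertible derivative has an image of measure zero. For $b$ outside that image, each preimage is isolated and has local degree $\pm1$. This gives (i).

The solutions correspond bijectively, through $x=\Pi z$, to the roots of $M\Pi z+z-\Pi z=-q$. Let $N_j$ be the number of solutions over $K_j$. By (i), applied for fixed $G$, we have $N\le\liminf N_j$ almost surely. Fatou's lemma gives (ii). $\square$

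The proof of the main result compares the law of the data with their law as seen from a solution. This comparison is familiar from random constraint satisfaction [1]. The task here is to find a statistic which separates the two laws for every cone.

**Theorem 2.5.** (The nonsolvability theorem) *There are absolute constants $c,C>0$ with the following property. Let $K$ be any closed convex cone in any $\mathbf R^n$, let $0<\varepsilon\le1$, and let $0\le\lambda\le(1-\varepsilon)\sqrt\delta$. Then*

$$p(K,\lambda)\le C\exp(-c\,\varepsilon^4\sigma^2).$$

*If $\sigma>\sqrt\delta/8$, then $\varepsilon^4$ can be replaced by $\varepsilon^2$.*

**Proof.** Both bounds are trivial if $\sigma=0$. Otherwise, by Lemma 2.4 it suffices to prove them for $K_j$ with $\varepsilon_j=\min(\varepsilon,1-\lambda/\sqrt{\delta_j})$, which tends to $\varepsilon$. So let $K$ be polyhedral. By enlarging $C$ we may assume that

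$$\kappa=\varepsilon\sigma/128\ge2 .$$

Put $e=s/\sigma$. Let $V$ be the intersection of $e^\perp$ with the subspace of Lemma 2.1(i). At most one dimension is lost, so

$$\big(\mathbf E\|\Pi g-\Pi_Vg\|^2\big)^{1/2}\le2\sigma+1. \tag{3}$$

*Step 1: typical solutions.* Let $\mathcal T$ be the set of orthogonal pairs $(x,w)\in K\times K^*$ such that

$$\langle e,u\rangle\ge\frac{\sigma}{2\sqrt\delta},\qquad\langle e,y\rangle-(1-\varepsilon)\sqrt\delta\,\langle e,u\rangle\ge\frac{\varepsilon\sigma}2, \tag{4}$$

$$\|\Pi_{V^\perp}u\|\le\frac{4\sigma}{\sqrt\delta},\qquad\|\Pi_Vy\|\le3\sigma. \tag{5}$$

Put $\tau=\varepsilon\sigma/20\ge1$ and $r=\Pi g-\Pi_Vg$. By (3) and Gaussian concentration, with probability at least $1-7e^{-\tau^2/2}$ we have

$$\big|\|\Pi g\|-\sqrt\delta\big|\le2\tau,\qquad|\langle e,\Pi g\rangle-\sigma|\le\tau,\qquad|\langle e,g\rangle|\le\tau,\qquad\|r\|\le3\sigma .$$

On this event, $u=\Pi g/\|\Pi g\|$ and $y=\Pi g-g$ satisfy (4) and (5). Indeed, $\|\Pi g\|/\sqrt\delta$ lies within $\varepsilon/10$ of 1, which gives the first inequality in (4). It also gives $(1-\varepsilon)\sqrt\delta/\|\Pi g\|\le1-0.9\varepsilon$. So the left side of the second inequality is at least

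$$0.9\varepsilon\langle e,\Pi g\rangle-\langle e,g\rangle\ge\varepsilon\sigma/2 .$$

Finally, (5) follows from $\Pi_{V^\perp}\Pi g=\Pi_{V^\perp}r$ and $\Pi_Vy=\Pi_Vr$.

Lemma 2.2 now shows that, for every event $\mathcal E$,

$$p(K,\lambda)\le7e^{-\tau^2/2}+\Pr(\mathcal E^c)+\sup_{(x,w)\in\mathcal T}Q_{x,w}(\mathcal E). \tag{6}$$

We shall choose $\mathcal E$ without reference to $(x,w)$.

For $(x,w)\in\mathcal T$, write $\xi=(\theta u,\sqrt{1-\theta^2})$ with $0<\theta<1$. By (1) and (4), under $\Pr_{x,w}$ we have

$$\Gamma^Te=h\xi+Z,\qquad h=\langle e,y\rangle-\lambda\theta\langle e,u\rangle\ge64\kappa. \tag{7}$$

Here $Z$ is standard Gaussian in $\xi^\perp$ and is independent of $\Pi_{e^\perp}\Gamma$.

*Step 2: the case $\sigma>\sqrt\delta/8$.* Let $\bar e=(e,1)/\sqrt2$ and $\mathcal E=\{\langle\Gamma^Te,\bar e\rangle<\kappa\}$. Then $\Pr(\mathcal E^c)\le e^{-\kappa^2/2}$.

For $(x,w)\in\mathcal T$ we have $\langle\xi,\bar e\rangle\ge\langle e,u\rangle/\sqrt2\ge1/32$. By (7), under $\Pr_{x,w}$ the variable $\langle\Gamma^Te,\bar e\rangle$ is normal with mean at least $2\kappa$ and variance at most 1. Lemma 2.3 gives $Q_{x,w}(\mathcal E)\le2e^{-\kappa^2/4}$. So (6) yields $p(K,\lambda)\le C\exp(-c\varepsilon^2\sigma^2)$.

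*Step 3: a statistic for the case $\sigma\le\sqrt\delta/8$.* Let $d=\dim V$. By (3), $|\sqrt d-\sqrt\delta|\le3\sigma$, and so

$$5\sigma\le\sqrt d\le11\sqrt\delta/8 .$$

Put $m=\lceil\sigma^2\rceil$ and fix a subspace $W\subset V$ of dimension $d-m$. Define

$$U=V\times\mathbf R,\qquad B=\Pi_W(\lambda J+\Gamma)|_U,\qquad X=\ker B,$$

$$\mathcal E=\big\{\|\Pi_X\Gamma^Te\|^2<m+2\kappa^2/3\big\}.$$

Almost surely $\dim X=m+1$. Since $W\perp e$, the subspace $X$ is independent of $\Gamma^Te$. Hence $\|\Pi_X\Gamma^Te\|^2$ has the law of $\chi^2_{m+1}$. Because $1\le\kappa^2/3\le m$ and $m+1\le3\sigma^2$,

$$\Pr(\mathcal E^c)\le2\exp\Big(-\frac{\kappa^4}{72(m+1)}\Big)\le2\exp(-c\varepsilon^4\sigma^2). \tag{8}$$

*Step 4: a typical solution has a substantial component in $X$.* Fix $(x,w)\in\mathcal T$ and work under $\Pr_{x,w}$. We claim that

$$Q_{x,w}\{\|\Pi_X\xi\|<1/32\}\le Ce^{-c\sigma^2}. \tag{9}$$

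Write $\xi=a\cos\varphi+a'\sin\varphi$ with unit vectors $a\in U$, $a'\in U^\perp$ and $0\le\varphi\le\pi/2$. By (5),

$$\sin\varphi\le4\sigma/\sqrt\delta\le1/2 .$$

Put $\eta=-a\sin\varphi+a'\cos\varphi$ and $U_0=U\cap a^\perp$. The vectors $\xi$, $\eta$ and the $d$-dimensional subspace $U_0$ are mutually orthogonal. So $\Gamma\eta$ and $\Gamma|_{U_0}$ are independent and standard Gaussian. In particular $B_0=B|_{U_0}$ is almost surely onto $W$, and again $\dim X=m+1$.

Let $b=Ba$. Using (1), $a=\xi\cos\varphi-\eta\sin\varphi$ and $\Pi_WJa'=0$, we find

$$b=\lambda\sin^2\!\varphi\;\Pi_WJa+\cos\varphi\;\Pi_Wy-\sin\varphi\;\Pi_W\Gamma\eta .$$

Let $\mathcal E_1=\{\|\Pi_W\Gamma\eta\|>2\sqrt\delta\}$. Outside $\mathcal E_1$,

$$\|b\|\le2\sigma+3\sigma+8\sigma=13\sigma .$$

The event $\mathcal E_1$ depends only on the column $\Gamma\eta$ and has probability at most $e^{-\delta/8}$. By Lemma 2.3, $Q_{x,w}(\mathcal E_1)\le2e^{-\delta/16}$.

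Next we solve $B_0z=b$ with $z$ of bounded norm. We measure the distance from one row to the span of the others, as in Sankar, Spielman and Teng [14]. If $b=0$, take $z=0$. Otherwise let $\hat b=b/\|b\|$, which is determined by $\Gamma\eta$, and put

$$Y=\ker\big(\Pi_{W\cap\hat b^\perp}B_0\big)\subset U_0,\qquad v=\Pi_YB_0^T\hat b .$$

Then $\dim Y\ge m+1$, and $z=\|b\|\,v/\|v\|^2$ satisfies $B_0z=b$ whenever $v\ne0$.

Let $\mathcal E_2=\{b\ne0,\ \|v\|<\sigma/2\}$. Condition on $\Gamma\eta$, and then on all of $\Gamma$ except the partial row $\Pi_{U_0}\Gamma^T\hat b$. This fixes $\hat b$ and $Y$, and the partial row remains standard Gaussian in $U_0$. Thus $v$ is a translate of a standard Gaussian vector in $Y$.

Whatever the translation, the conditional mean of $\exp(-3\|v\|^2/2)$ is at most $2^{-m}$. By Markov's inequality, the conditional probability of $\mathcal E_2$ is at most $e^{3m/8}2^{-m}\le e^{-m/4}$. Lemma 2.3 gives $Q_{x,w}(\mathcal E_2)\le2e^{-m/8}$.

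Outside $\mathcal E_1\cup\mathcal E_2$ we have $z\in U_0$, $\|z\|\le26$ and $a-z\in X$. Therefore

$$\|\Pi_X\xi\|\ge\frac{\langle\xi,a-z\rangle}{\|a-z\|}\ge\frac{\sqrt3/2}{\sqrt{677}}>\frac1{32}.$$

This proves (9).

*Step 5: conclusion.* Condition on $\Pi_{e^\perp}\Gamma$, which fixes $X$, and suppose that $\|\Pi_X\xi\|\ge1/32$. Let $\xi_0=\Pi_X\xi/\|\Pi_X\xi\|$. Then

$$\|\Pi_X\Gamma^Te\|^2=\langle\Gamma^Te,\xi_0\rangle^2+\|\Pi_{X\cap\xi_0^\perp}\Gamma^Te\|^2 .$$

By (7), $\langle\Gamma^Te,\xi_0\rangle$ is normal with mean at least $2\kappa$ and variance at most 1. Since $X\cap\xi_0^\perp\subset\xi^\perp$, the second term has the law of $\chi_m^2$.

If $\mathcal E$ occurs, then either the first term is less than $\kappa^2$ or the second is less than $m-\kappa^2/3$. The conditional probability of this is at most $e^{-\kappa^2/2}+2e^{-\kappa^4/72m}$. Apply Lemma 2.3 to the event $\mathcal E\cap\{\|\Pi_X\xi\|\ge1/32\}$ and add (9). We obtain

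$$Q_{x,w}(\mathcal E)\le C\exp(-c\varepsilon^4\sigma^2)$$

uniformly on $\mathcal T$. The theorem now follows from (6) and (8). $\square$

**Remarks.**

(i) The parameter $\sigma^2$ cannot be replaced by a function of $n$ and $\delta$ that tends to infinity along subspaces. If $K$ is a subspace, the problem is a square linear system and $p(K,\lambda)=1$.

(ii) Steps 3 to 5 are what make the bound independent of the dimension. The statistic of Step 2 is only guaranteed a shift of order $\varepsilon\sigma^2/\sqrt\delta$, which gives nothing when $\sigma^2$ is small compared with $\sqrt\delta$.

## 3. Application of the Main Result to Acute and Obtuse Cones

We now show that the order $\sigma^2$ in Theorem 2.5 is exact for a large class of cones. The proof of the next lemma is modeled on the argument of Rogers and Shephard [12] for difference bodies.

**Lemma 3.1.** *If $K$ is acute, then $\gamma(K^*)\ge\exp(-15\sigma^2)$.*

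**Proof.** An acute cone is pointed, so $K^*$ has interior points. Write $\gamma(K^*)=e^{-\ell}$ and $\bar x=\mathbf E(g\mid g\in K^*)$. By Jensen's inequality,

$$e^{-\ell}e^{\|\bar x\|^2}\le\int_{K^*}e^{\langle\bar x,x\rangle}\,d\gamma(x)\le e^{\|\bar x\|^2/2},$$

so $\|\bar x\|\le\sqrt{2\ell}$. Jensen's inequality also gives, for each vector $a$,

$$\gamma(a+K^*)\ge\exp\big(-\ell-\langle a,\bar x\rangle-\|a\|^2/2\big).$$

Put $a(g)=\Pi g+\Pi(-g)$. Since $\Pi g-g\in K^*$ and $\Pi(-g)\in K\subset K^*$, we have $a(g)-g\in K^*$. Likewise $a(g)+g\in K^*$.

Let $g'$ be an independent copy of $g$. The vectors $(g'+g)/\sqrt2$ and $(g'-g)/\sqrt2$ are independent and standard Gaussian. Both lie in $K^*$ when $g'\in a(g)+K^*$. By Jensen's inequality and Lemma 2.1(ii),

$$e^{-2\ell}\ge\mathbf E\,\gamma(a(g)+K^*)\ge\exp\big(-\ell-2\langle s,\bar x\rangle-4\sigma^2\big).$$

Hence $\ell\le2\sigma\sqrt{2\ell}+4\sigma^2$, and so $\ell\le(\sqrt2+\sqrt6)^2\sigma^2\le15\sigma^2$. $\square$

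**Theorem 3.2.** *Let $L$ be a subspace and let $K=K_1+K_2$, where $K_1$ is an acute cone in $L^\perp$ and $K_2$ is an obtuse cone in $L$. If $0<\varepsilon\le1$ and $0\le\lambda\le(1-\varepsilon)\sqrt\delta$, then*

$$\exp(-15\sigma^2)\le p(K,\lambda)\le C\exp(-c\,\varepsilon^4\sigma^2).$$

*The lower bound holds for all $\lambda\ge0$.*

**Proof.** Dual cones and Gaussian measures are taken in $L^\perp$ for $K_1$ and in $L$ for $K_2$. Define $x$ by (2), so that $w=Mx+q\in L^\perp$. If $x\in K_2$ and $w\in K_1^*$, then $x$ is a solution. By the description of the law of $(u,y)$ following (2), this event has probability $\gamma(K_2)\gamma(K_1^*)$.

The identity $\Pi_{K^*}(-g)=\Pi_Kg-g$ shows that a cone and its dual have the same parameter $\sigma$. Also $\sigma^2=\sigma(K_1)^2+\sigma(K_2)^2$. Applying Lemma 3.1 to the acute cones $K_1$ and $K_2^*$ gives the lower bound. The upper bound is Theorem 2.5. $\square$

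**Corollary 3.3.** *Let $\lambda=0$.*

(a) *For every self-dual cone in $\mathbf R^n$, we have $e^{-15n/2}\le p(K,0)\le Ce^{-cn}$.*

(b) *For $K=\mathbf R^{n-k}\times\mathbf R^k_+$, we have $e^{-3k}\le p(K,0)\le Ce^{-ck}$, whatever the value of $n$.*

(c) *For $K=\{x:x_1\le\dots\le x_n\}$, we have $n^{-15}\le p(K,0)\le Cn^{-c}$.*

**Proof.** In (a), $\delta=n/2$ by Moreau's decomposition, so $n/8\le\sigma^2\le n/2$ by Lemma 2.1(iii). In (b), $\sigma^2=k/2\pi$.

In (c), $K$ is the orthogonal sum of the line of constant vectors and the cone $K_1$ of nondecreasing vectors with sum zero. The cone $K_1$ is acute by Chebyshev's sum inequality. The statistical dimension of $K$ is $H_n=\sum_{j\le n}1/j$ (see [3]), so that of $K_1$ is $H_n-1$. Therefore $(H_n-1)/4\le\sigma^2\le H_n-1\le\log n$. $\square$

Part (a) covers the linear, second-order cone and semidefinite complementarity problems, and all products of these.

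## 4. The Threshold for Nonsolvable GCP

A real number $\mu$ is a *$K$-eigenvalue* of a matrix $M$ if there is a unit vector $u$ with

$$u\in K,\qquad Mu-\mu u\in K^*,\qquad\langle u,Mu-\mu u\rangle=0 .$$

Call a point-to-set mapping $H$ from $K$ into $\mathbf R^n$ a *lower order term* if it has a closed graph and nonempty contractible values, is locally bounded, and satisfies $\sup_{y\in H(x)}\|y\|=o(\|x\|)$ as $\|x\|\to\infty$. Every constant mapping is a lower order term. For constant $H$ the next lemma is the affine case of the argument of [16, Theorem 4.1], and the proof is the same.

**Lemma 4.1.** *If $H$ is a lower order term and $GCP(M+H,K)$ has no solution, then $M$ has a nonpositive $K$-eigenvalue.*

**Proof.** Let $D(t)=\{x\in K:\|x\|\le t\}$. By the basic theorem of complementarity [16, Theorem 2.4], for each $t>0$ there are $x_t\in D(t)$ and $h_t\in H(x_t)$ such that

$$\langle Mx_t+h_t,x-x_t\rangle\ge0,\qquad\forall x\in D(t).$$

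Since $K$ meets the interior of the ball, there is a multiplier $\nu_t\ge0$ such that $Mx_t+h_t+\nu_tx_t$ lies in $K^*$ and is orthogonal to $x_t$. Moreover $\nu_t=0$ unless $\|x_t\|=t$.

Nonsolvability forces $\nu_t>0$, so $\|x_t\|=t$. Then $\nu_t=-\langle Mx_t+h_t,x_t\rangle/t^2$ stays bounded as $t\to\infty$. Any limit point $(u,\nu)$ of $(x_t/t,\nu_t)$ gives the $K$-eigenvalue $-\nu$. $\square$

**Theorem 4.2.** *Let $K$ be any closed convex cone, let $t>0$, and let $\lambda\ge\sqrt\delta+t$.*

(i) *With probability at least $1-3e^{-t^2/2}$, the matrix $M=\lambda I+G$ has no nonpositive $K$-eigenvalue. On this event, $GCP(M+H,K)$ is solvable for all lower order terms $H$ simultaneously.*

(ii) *The Gaussian problem has exactly one solution with probability at least $1-6e^{-t^2/2}$.*

**Proof.** We must bound the probability that $G$ has a $K$-eigenvalue at most $-\lambda$. Let $\rho_k$ be the intensity of the real eigenvalues of a standard Gaussian $k\times k$ matrix. It is an even function. Edelman, Kostlan and Shub [7] proved that, for $k\ge2$ and $\mu>0$,

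$$\rho_k(\mu)=\frac1{\sqrt{2\pi}}\Pr\{\chi^2_{2k-2}\ge2\mu^2\}+\frac12\,\psi_k(\mu)\Pr\{\chi_{k-1}\le\mu\},$$

where $\psi_k$ is the density of $\chi_k$. Also $\rho_1=\psi_1/2$ on $(0,\infty)$. Hence for all $k\ge1$,

$$2\rho_k(\mu)\le\frac4{\sqrt{2\pi}}\Pr\{\chi_k\ge\mu\}+\psi_k(\mu). \tag{10}$$

First let $K$ be polyhedral, and use the notation of Lemma 2.2. A unit vector $u\in\operatorname{ri}A$ belongs to the $K$-eigenvalue $\mu$ of $G$ if and only if $\Pi_LGu=\mu u$ and $\Pi_{L^\perp}Gu\in A'$.

The law of $\Pi_LG|_L$ is invariant under orthogonal conjugation. Its real eigenvalues are almost surely simple, with two unit eigenvectors each. Given this matrix, $\Pi_{L^\perp}Gu$ is standard Gaussian in $L^\perp$. So a face $A$ of dimension $k\ge1$ contributes $K$-eigenvalues with intensity $2\gamma(\operatorname{ri}A-A')\rho_k$.

Given $g\in\operatorname{ri}A-A'$, the norm $\|\Pi g\|$ has the law of $\chi_k$. Summing (10) over the faces, we find that the expected number of $K$-eigenvalues at most $-\lambda$ is bounded by

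$$\frac4{\sqrt{2\pi}}\int_\lambda^\infty\Pr\{\|\Pi g\|\ge\mu\}\,d\mu+\Pr\{\|\Pi g\|\ge\lambda\}\le3e^{-t^2/2}.$$

The last step uses $\mathbf E\|\Pi g\|\le\sqrt\delta$ and Gaussian concentration.

Now let $K$ be arbitrary. Fix an index $i$. Let $b$ be the $i$th column of $G$, and let $G'$ be $G$ with that column replaced by zero. On the open subset of $S^{n-1}\times\mathbf R$ where $(\Pi z)_i\ne0$, define the locally Lipschitz mapping

$$\Psi(z,\mu)=\frac{(1+\mu)\Pi z-z-G'\Pi z}{(\Pi z)_i}.$$

By Moreau's decomposition, $\mu$ is a $K$-eigenvalue having an eigenvector with $u_i\neq0$ if and only if $\Psi(z,\mu)=b$ for some $z$.

Apply Lemma 2.4(i) for each $i$, with $G'$ fixed and with the polyhedral cones $K_j$ of Section 2. Almost surely, every $K$-eigenvalue of $G$ is then a limit of $K_j$-eigenvalues. Since $\delta_j\le\delta$, Fatou's lemma bounds the required probability by $3e^{-t'^2/2}$ for each $0<t'<t$. Letting $t'\to t$ and using Lemma 4.1 proves (i).

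Finally, $\mathbf EN\le1$ implies $\Pr\{N\ge2\}\le\Pr\{N=0\}$, and (ii) follows. $\square$

Theorems 2.5 and 4.2 combine as follows.

**Corollary 4.3.** *Consider any sequence of closed convex cones, in any dimensions, with $\sigma\to\infty$. Let $\lambda=\alpha\sqrt\delta$ with $\alpha\ge0$ fixed.*

(a) *If $\alpha>1$, then with probability tending to one the Gaussian problem has exactly one solution and $M$ has no nonpositive $K$-eigenvalue.*

(b) *If $\alpha<1$, then with probability tending to one the Gaussian problem has no solution and $M$ has a nonpositive $K$-eigenvalue.*

*In particular, the least $K$-eigenvalue of $G$ is $-(1+o(1))\sqrt\delta$ in probability.*

**Proof.** Since $\delta\ge\sigma^2\to\infty$, part (a) follows from Theorem 4.2. Part (b) follows from Theorem 2.5 and Lemma 4.1. $\square$

For acute cones, the width of the transition is bounded by an absolute constant.

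**Corollary 4.4.** *If $K$ is acute and $0<t\le\sqrt\delta$, then*

$$p(K,\sqrt\delta-t)\le Ce^{-ct^2},\qquad p(K,\sqrt\delta+t)\ge1-3e^{-t^2/2}.$$

**Proof.** By Lemma 2.1(iii), $\sigma\ge\sqrt\delta/2$. Use the second assertion of Theorem 2.5 with $\varepsilon=t/\sqrt\delta$, and Theorem 4.2(i). $\square$

**Remarks.**

(i) All self-dual cones in $\mathbf R^n$ have the same threshold $\sqrt{n/2}$. This is asymptotically half the shift needed for monotonicity. For the cone of nondecreasing vectors, the threshold is asymptotic to $\sqrt{\log n}$.

(ii) For the cones of Theorem 3.2, the hypothesis $\sigma\to\infty$ is also necessary for Corollary 4.3(b). We have not proved a lower bound of the form $c\exp(-C\sigma^2)$ for every cone. Nor have we determined the exact constant in the exponent, even for the orthant.
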